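# Simultaneous Control of Wave Systems without the Geometric Control Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ wave equations in a smooth bounded domain of $\mathbb R^d$, driven by one control on an open set $\omega$ where their metrics are strictly ordered. Under the geometric control condition, Niu proved that the solutions invisible from $\omega$ form a finite dimensional space. We ask what remains of this for an arbitrary $\omega$, and find that the answer depends on anisotropy. If the metrics are conformal in $\omega$, the system is approximately controllable up to a finite dimensional space, in the optimal time and with the logarithmic stability of a single wave equation. Conformality up to $O(|x-x_0|^3)$ at one point of $\omega$ already leaves only finitely many independent invisible eigenfunctions, while $O(|x-x_0|^2)$ does not. For general ordered metrics and $d\ge2$, at most $C\Lambda^{d-1}$ independent eigenfunctions of frequency at most $\Lambda$ are invisible, and some real analytic metrics attain this order. When $d=2$, unique continuation of eigenfunctions is equivalent to approximate controllability in some finite time.

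## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with smooth boundary, let $\omega\subset\Omega$ be open and nonempty, and let $n\ge2$. For $1\le i\le n$, take a smooth field $K_i$ of real symmetric positive definite matrices on $\overline\Omega$, a smooth positive density $\kappa_i$ on $\overline\Omega$, and a real constant $b_i\ne0$. Put $\Delta_{K_i}=\kappa_i^{-1}\operatorname{div}(\kappa_iK_i\nabla\cdot)$. The *Riemannian density* $\kappa_i=(\det K_i)^{-1/2}$ gives the Laplace–Beltrami operator of the metric $K_i^{-1}$. As in [17, Remark 2.4], other densities are allowed. We study the system

$$
\partial_t^2u_i-\Delta_{K_i}u_i=b_if\mathbf 1_\omega\ \text{ in }]0,T[\times\Omega,\qquad u_i|_{\partial\Omega}=0,\qquad 1\le i\le n,\tag{1.1}
$$

under the ordering assumption of [17], understood for quadratic forms:

$$
K_1>K_2>\dots>K_n\quad\text{in }\omega.\tag{1.2}
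$$

**Definition 1.1.** System (1.1) is *approximately controllable in time $T$* if the states reached at time $T$ from rest, with $f\in L^2(]0,T[\times\omega)$, are dense in $(H^1_0(\Omega)\times L^2(\Omega))^n$.

Let $X=\prod_iL^2(\Omega,\kappa_i\,dx)$, with complex scalars, and let $A=\operatorname{diag}(-\Delta_{K_i})$ with Dirichlet conditions. The adjoint system and its observation are

$$
\partial_t^2v+Av=0,\qquad (v,\partial_tv)|_{t=0}=V,\qquad \mathcal Ov=(b_1\kappa_1v_1+\dots+b_n\kappa_nv_n)|_\omega .\tag{1.3}
$$

Here $V=(v^0,v^1)$ belongs to $\mathcal K_0=(L^2)^n\times(H^{-1})^n$, with $\|V\|_0^2=\|v^0\|_X^2+\|A^{-1/2}v^1\|_X^2$. The group of (1.3) is $e^{itD}$, where $D$ is self-adjoint on $\mathcal K_0$, has compact resolvent, and has domain $\mathcal K_1=(H_0^1)^n\times(L^2)^n$. We write $\|V\|_1=\|DV\|_0$. Define

$$
\mathcal N(T)=\{V\in\mathcal K_0:\ \mathcal Ov=0\text{ in }]0,T[\times\omega\}.
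$$

By duality, the closure of the reachable set has codimension $\dim\mathcal N(T)$.

**Definition 1.2.** For $\lambda>0$, the space of *invisible eigenfunctions* of frequency $\lambda$ is $E_\lambda=\{\phi\in\ker(A-\lambda^2):\mathcal O\phi=0\}$. We let $E\subset\mathcal K_0$ be the closed span of the spaces $E_\lambda\times E_\lambda$, and set

$$
\nu(\Lambda)=\sum_{\lambda\le\Lambda}\dim E_\lambda .
$$

*Unique continuation of eigenfunctions* means that $E=\{0\}$.

The projector of $D$ onto an eigenvalue $\tau$ is the strong limit of the time averages of $e^{it(D-\tau)}$. Hence $E=\bigcap_{T>0}\mathcal N(T)$.

Niu [17, Theorem 2.1] proved that $\mathcal N(T)$ is finite dimensional if (1.2) holds, every metric satisfies the geometric control condition (GCC) of [3], and no ray has a contact of infinite order with the boundary. He also showed that $E$ can be nonzero [17, Theorem 5.1].

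For one equation, GCC plays no part in the size of the invisible space. That space is zero for every $\omega$ once $T$ is large, by Tataru's theorem [19]. This suggests the following question.

> *Is GCC really needed for the finiteness in Niu's theorem? How large can the invisible space be when $\omega$ is arbitrary?*

We have not found this question in the literature. The closest results are the following.

- **Different speeds.** Tebou [20] treated constant speeds, for which the operators commute. Variable metrics appear in [5, 13, 17], where the observability estimates rest on geometric control. The examples on products in [17, Remark 5.2] have infinitely many invisible eigenfunctions, but there $K_1-K_2$ is degenerate, so (1.2) fails.
- **One equation without GCC.** Laurent and Léautaud [11] proved logarithmic stability in the optimal time. We use their theorem as a tool. It requires each $v_i$ to be observed separately.
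- **Parabolic systems.** Constant diffusion matrices are covered by the Kalman condition of [2]. See [1] for a recent criterion for time dependent systems. The abstract results of [7, 18] reduce controllability to a test on eigenfunctions, once an estimate with a compact remainder is available. Without GCC, that estimate is the missing ingredient.

### 1.1. Plan of the paper

Section 2 states the results, and Section 3 collects the tools. Section 4 treats conformal metrics. Section 5 concerns invisible eigenfunctions: it contains the counterexamples, the criterion at one point, the counting bound and the planar case. Section 6 treats heat equations.

### 1.2. Ideas of the proof

By (1.2), an invisible solution solves an elliptic system in $\omega$ at each fixed time. This system has no spectral parameter, so high frequency solutions behave in $\omega$ like harmonic functions of high degree. They can be counted by the trace argument of Li [15] (see also Colding and Minicozzi [4]).

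For conformal metrics, a second elimination shows that two time derivatives cost only one space derivative in $\omega$. An invisible wave of frequency $N$ is then smaller than $C^NN^{-N}$ inside $\omega$. This is incompatible with the lower bound $e^{-CN}$ from [11]. The comparison replaces the propagation of defect measures in [17].

In the plane, the counting bound is linear in $\Lambda$. We combine it with a variant of the classical argument of M. Riesz and Krein on the density of exponentials in weighted spaces (see [8]).

## 2. Main results

Let $\operatorname{dist}_i$ be the distance in $\overline\Omega$ for the metric $K_i^{-1}$, and put

$$
T_0(\omega)=2\max_i\ \sup_{x\in\Omega}\operatorname{dist}_i(x,\omega).
$$

**Theorem 2.1.** *Suppose that:*

1. *the ordering (1.2) holds;*
2. *the metrics are conformal in $\omega$, that is, $K_i=c_i(x)K_1$ in $\omega$ with scalar functions $c_i$;*
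3. *$T>T_0(\omega)$.*

*Then $\mathcal N(T)=E$, and this space is finite dimensional. Moreover, there is $C>0$ such that, for all $V\in E^\perp$ and $\mu\ge1$,*

$$
\|V\|_0\le Ce^{C\mu}\|\mathcal Ov\|_{L^2(]0,T[\times\omega)}+C\|\mathbf 1_{|D|>\mu}V\|_0 .\tag{2.1}
$$

*In particular, (1.1) is approximately controllable in time $T$ if and only if unique continuation of eigenfunctions holds.*

**Remark 2.2.** The theorem covers the isotropic operators $\operatorname{div}(c_i(x)\nabla\cdot)$ with $c_1>\dots>c_n$ in $\omega$, and every ordered system in dimension one. For $V\in\mathcal K_1$, the last term of (2.1) is at most $C\|V\|_1/\mu$. So (2.1) has the same form as the scalar estimate of [11].

The time is sharp. If $T<T_0(\omega)$, there is an open set on which $\operatorname{dist}_i(\cdot,\omega)>T/2$ for some $i$. Data for $v_i$ placed there at time $T/2$ are invisible by finite speed of propagation, so $\dim\mathcal N(T)=\infty$.

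**Corollary 2.3.** *Under assumptions 1 and 2 of Theorem 2.1, consider the Dirichlet heat system $\partial_tu_i-\Delta_{K_i}u_i=b_if\mathbf 1_\omega$, $1\le i\le n$. For every $T>0$, a state $u^0\in X$ can be driven to zero in time $T$ if and only if it is orthogonal to the finite dimensional space $\bigoplus_\lambda E_\lambda$. For $T\le1$, one can take $\|f\|_{L^2}\le e^{C/T}\|u^0\|_X$.*

For the finiteness of $E$, a condition on the 2-jets of the metrics at a single point is enough.

**Theorem 2.4.** *Suppose that:*

1. *the ordering (1.2) holds;*
2. *there are $x_0\in\omega$ and smooth scalar functions $c_i$ such that $K_i-c_iK_1=O(|x-x_0|^3)$ for all $i$.*

*Then $E$ is finite dimensional.*

Without any conformality, the invisible spectrum still obeys a Weyl bound in one dimension less.

**Theorem 2.5.** *Suppose that $d\ge2$ and that (1.2) holds. Then:*

1. *$\nu(\Lambda)\le C\Lambda^{d-1}$ for all $\Lambda\ge1$.*
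2. *If $d=2$, there is $T<\infty$ such that $\mathcal N(T)=E$. Hence (1.1) is approximately controllable in some time if and only if unique continuation of eigenfunctions holds.*

The last theorem shows that the exponents $3$ and $d-1$ are both optimal, and that GCC cannot simply be dropped from Niu's theorem.

**Theorem 2.6.** *Let $d\ge2$.*

1. *Let $\Omega=B(0,1)$, $\omega=B(0,1/3)$ and $n\ge2$. There are real analytic $K_1,\dots,K_n$ satisfying (1.2), with a common real analytic density, such that $K_i-K_1/i=O(|x|^2)$ and $\nu(\Lambda)\ge c\Lambda^{d-1}$ for some $c>0$ and all large $\Lambda$.*
2. *Let $n=2$, and let $M_1>M_2>0$ be constant symmetric matrices that are not proportional. There are a domain $\Omega$, a ball $\omega\Subset\Omega$ and smooth $K_1,K_2$, with Riemannian densities, such that $K_i=M_i$ in $\omega$ and $\dim E=\infty$. If $d=2$, the geodesic curvature of $\partial\Omega$ can be taken nowhere zero for both metrics.*

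**Remark 2.7.** For two media that are homogeneous in $\omega$, with matrices $M_1>M_2$, this gives an exact dichotomy. The space $E$ is finite dimensional for every choice of $\Omega$, $\omega$ and of the media outside $\omega$ if and only if $M_1$ and $M_2$ are proportional.

For nonconformal metrics in dimension $d\ge3$, we do not know whether $\mathcal N(T)=E$ for some finite $T$. The time obtained in Theorem 2.5(2) is not claimed to be optimal.

## 3. Preliminaries

Assumption (1.2) is in force throughout Sections 3 and 4. For a solution $v$ of (1.3), set

$$
w_i=b_i\kappa_iv_i,\qquad g=\sum_iw_i,\qquad P_i=\kappa_i\Delta_{K_i}\kappa_i^{-1},\qquad z=\partial_t^2 .
$$

Then $zw_i=P_iw_i$ and $g|_\omega=\mathcal Ov$. We write $U^\delta$ for the open $\delta$-neighbourhood of a set $U$.

### 3.1. An elliptic system

Let $p=2n-2$, and let $\Delta$ be the Euclidean Laplacian. Define

$$
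Lw=\Big(\Delta^{n-1-k}\sum_iP_i^kw_i\Big)_{0\le k\le n-1}.
$$

This is a square system of order $p$ in $x$. Up to sign, its principal symbol is the Vandermonde type matrix with entries $|\xi|^{2(n-1-k)}(K_i\xi\cdot\xi)^k$. By (1.2), $L$ is elliptic in $\omega$. For solutions of (1.3),

$$
Lw=(\Delta^{n-1-k}z^kg)_{0\le k\le n-1}.\tag{3.1}
$$

**Lemma 3.1.** *Let $\omega_0\Subset\omega$ be open. There are $\delta_0\in\,]0,1]$ and $C$ such that the following hold for $0<\delta\le\delta_0$.*

*(a) For every open $U\subset\omega_0$ and every integer $0\le s\le p$,*

$$
\|w\|_{H^s(U)}\le C\delta^{-s}\big(\|w\|_{L^2(U^\delta)}+\|Lw\|_{L^2(U^\delta)}\big).
$$

*(b) If $x\in\omega_0$ and $Lw=0$ in $B(x,\delta)$, then $|w(x)|^2\le C\delta^{-d}\|w\|^2_{L^2(B(x,\delta))}$.*

*Proof.* Rescale $B(x,\delta)$ to the unit ball. The operators obtained from $\delta^pL$ are uniformly elliptic, with coefficients bounded in $C^\infty$. Interior regularity gives (b), and gives the estimate in (a) between $B(x,\delta/2)$ and $B(x,\delta)$. To finish, cover $U$ by balls $B(x,\delta/2)$, $x\in U$, whose doubles have bounded overlap. ∎

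### 3.2. Elimination of the leading space derivatives

**Lemma 3.2.** *Let $\rho_1,\dots,\rho_n$ be smooth functions, pairwise distinct at each point of an open set $\omega_1\subset\omega$, and put $G=\max_i|\rho_iK_i-K_1|$. Every solution of (1.3) satisfies, in $\mathbb R\times\omega_1$,*

$$
z^{n-1}w=\sum_{j=1}^{n-1}B_jz^{n-1-j}w+\sum_{k=0}^{n-1}F_kz^{n-1-k}g .\tag{3.2}
$$

*Here $B_j$ and $F_k$ are matrix differential operators in $x$ alone, of orders at most $2j$ and $2k$. The coefficients of order $2j$ of $B_j$ are locally $O(G^j)$. If $G\equiv0$, then $B_j$ has order at most $j$.*

*Proof.* Put $Q_i=P_1-\rho_iP_i$. Its second order symbol $q_i$ is $O(G)$, and $P_1w_i=(\rho_iz+Q_i)w_i$. Therefore $P_1^kg=\sum_iR_{k,i}w_i$, where

$$
R_{0,i}=1,\qquad R_{k+1,i}=R_{k,i}(\rho_iz+Q_i)+[P_1,R_{k,i}].
$$

Drop the index $i$ and write $R_k=\sum_{j=0}^kR_k^{(j)}z^{k-j}$. Then $R_k^{(0)}=\rho^k$ and

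$$
R_{k+1}^{(j)}=R_k^{(j)}\rho+R_k^{(j-1)}Q+[P_1,R_k^{(j-1)}].
$$

These operators are scalar, so the commutator raises the order by at most one. By induction, $R_k^{(j)}$ has order at most $2j$, and its symbol of order $2j$ is $\binom kj\rho^{k-j}q^j$. If $G\equiv0$, then $Q$ has order at most one, and the same induction shows that $R_k^{(j)}$ has order at most $j$.

For $0\le k\le n-1$, apply $z^{n-1-k}$ to the identity for $P_1^kg$. Inverting the Vandermonde matrix $(\rho_i^k)$ gives (3.2). ∎

### 3.3. Quantitative unique continuation and time averages

We use [11, Theorems 1.1 and 6.1], which allow time independent lower order terms. Applied to each component, they give the following statement.

**Theorem 3.3 (Laurent–Léautaud).** *Let $\omega'\subset\Omega$ be open and nonempty, and let $I$ be a bounded interval of length greater than $T_0(\omega')$. There is $C_0\ge1$ such that, for $V\in\mathcal K_1$ and $\mu\ge1$,*

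$$
\|V\|_0\le C_0e^{C_0\mu}\|w\|_{L^2(I;H^1(\omega'))}+\frac{C_0}{\mu}\|V\|_1 .\tag{3.3}
$$

Next let $s_a(\tau)=\sin(a\tau)/(a\tau)$, for $a>0$. The operator $s_a(D)$ is the mean of $e^{itD}$ over $[-a,a]$, and $Ds_a(D)=(e^{iaD}-e^{-iaD})/(2ia)$. Hence, for integers $0\le j\le m$,

$$
D^js_a(D)^m=\int e^{itD}\,d\mathfrak m(t),\qquad \operatorname{supp}\mathfrak m\subset[-ma,ma],\qquad |\mathfrak m|(\mathbb R)\le a^{-j},\tag{3.4}
$$

for some complex measure $\mathfrak m$.

## 4. High Frequency Estimates

In this section we prove Theorem 2.1. Lemma 3.2 applies in $\omega$ with $\rho_i=1/c_i$ and $G\equiv0$.

By Dini's theorem, $T_0(\omega')\to T_0(\omega)$ as $\omega'$ exhausts $\omega$. So we can choose open sets $\omega'\Subset\omega_0\Subset\omega$ and $0<\varepsilon\le1/2$ such that $I=\,]4\varepsilon,T-4\varepsilon[$ has length greater than $T_0(\omega')$. Choose $0<r_0\le\delta_0$ with $(\omega')^{r_0}\subset\omega_0$. Below, $N\ge3n$ is an integer, and constants do not depend on $N$ or $V$.

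### 4.1. Step 1: Time derivatives in the control region

**Lemma 4.1.** *If $V$ belongs to the domain of $D^{4N}$, then*

$$
\|z^Nw\|_{L^2(I;H^1(\omega'))}\le (CN)^N\Big(\max_{k\le n-2}\|z^kw\|_{L^2(I\times\omega_0)}+\max_{l\le N+n}N^{-l}\|z^lg\|_{L^2(I;H^p(\omega_0))}\Big).
$$

*Proof.* Let $\delta=r_0/(N+1)$ and $U_k=(\omega')^{(N+1-k)\delta}$ for $0\le k\le N$. Put

$$
\alpha_k=\delta^k\|z^kw\|_{L^2(I\times U_k)},\qquad \Gamma=\delta^{-n}\max_{l\le N+n}\delta^l\|z^lg\|_{L^2(I;H^p(\omega_0))}.
$$

Let $n-1\le k\le N$. Apply $z^{k-n+1}$ to (3.2). Since $B_j$ has order at most $j$,

$$
\alpha_k\le C\sum_{j=1}^{n-1}\delta^k\|z^{k-j}w\|_{L^2(I;H^j(U_k))}+C\Gamma .
$$

We have $U_k^\delta\subset U_{k-j}$. Lemma 3.1(a) and (3.1), applied to $z^{k-j}w$ at each time, therefore give

$$
\alpha_k\le C\sum_{j=1}^{n-1}\alpha_{k-j}+C\Gamma .
$$

By iteration, $\alpha_N\le C^N(\max_{k\le n-2}\alpha_k+\Gamma)$. One more use of Lemma 3.1(a) gives

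$$
\|z^Nw\|_{L^2(I;H^1(\omega'))}\le C\delta^{-N-1}(\alpha_N+\Gamma).
$$

The claim follows, since $\delta\le1/N$ and fixed powers of $N$ are bounded by $C^N$. ∎

### 4.2. Step 2: An estimate for each frequency band

**Lemma 4.2.** *For every $V\in\mathcal K_0$,*

$$
\|\mathbf 1_{N\le|D|\le2N}V\|_0\le C2^{-N}\|V\|_0+C^N\|\mathcal Ov\|_{L^2(]0,T[\times\omega)} .\tag{4.1}
$$

*Proof.* Assume $\|V\|_0=1$, and let $\eta=\|\mathcal Ov\|_{L^2(]0,T[\times\omega)}$. Put $\widetilde V=s_{\varepsilon/N}(D)^{4N}V$, with associated functions $\widetilde w,\widetilde g$. By (3.4), for $j\le4N$,

$$
\|D^j\widetilde V\|_0\le(N/\varepsilon)^j,\qquad \|\partial_t^j\widetilde g\|_{L^2(I\times\omega)}\le(N/\varepsilon)^j\eta .
$$

Let $l\le N+n$. Then $2l+2p\le4N$, so elliptic regularity for $A$ gives

$$
\|z^l\widetilde g\|_{L^2(I;H^{2p}(\Omega))}\le C(N/\varepsilon)^{2l+2p}.
$$

Multiply by a cutoff supported in $\omega$ and equal to one on $\omega_0$, and interpolate between $L^2$ and $H^{2p}$. We obtain

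$$
N^{-l}\|z^l\widetilde g\|_{L^2(I;H^p(\omega_0))}\le CN^{-l}(N/\varepsilon)^{2l+p}\eta^{1/2}\le (CN)^N\eta^{1/2}.
$$

Also $\|z^k\widetilde w\|_{L^2(I\times\omega_0)}\le C^N$ for $k\le n-2$.

Now define

$$
Z=(D/N)^{2N}\widetilde V=h(D/N)^NV,\qquad h(\tau)=\tau^2s_\varepsilon(\tau)^4 .
$$

The function associated with $Z$ is $w_Z=\pm N^{-2N}z^N\widetilde w$. By Lemma 4.1,

$$
\|w_Z\|_{L^2(I;H^1(\omega'))}\le C^N(N^{-N}+\eta^{1/2}).\tag{4.2}
$$

Let $B=8\varepsilon^{-4}$. For $|\tau|\ge B$ we have $h(\tau)\le1/(8|\tau|)$, and so $|\tau|h(\tau)^N\le8^{-N}$. Splitting the spectrum at $|D|=BN$ gives

$$
\|Z\|_1\le BN\|Z\|_0+N8^{-N}.
$$

Apply (3.3) to $Z$ with $\mu=2C_0BN$, use (4.2), and absorb $\frac12\|Z\|_0$. This yields

$$
\|Z\|_0\le C^N(N^{-N}+\eta^{1/2})+8^{-N}.
$$

For $1\le|\tau|\le2$ we have $h(\tau)\ge(\sin1)^4\ge1/4$. Hence

$$
\|\mathbf 1_{N\le|D|\le2N}V\|_0\le4^N\|Z\|_0\le C^N(N^{-N}+\eta^{1/2})+2^{-N}.
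$$

Finally, $C^NN^{-N}\le C'2^{-N}$ and $C^N\eta^{1/2}\le2^{-N}+(2C^2)^N\eta$. ∎

### 4.3. Step 3: The space $E$ and the inequality (2.1)

Fix an integer $R\ge3n$ with $C\sum_{N\ge R}2^{-N}\le1/2$, where $C$ is the constant in (4.1). Summing (4.1) over $R\le N\le\mu$ gives, for all $V\in\mathcal K_0$ and $\mu\ge1$,

$$
\|V\|_0\le C_1e^{C_1\mu}\|\mathcal Ov\|_{L^2(]0,T[\times\omega)}+2\|\mathbf 1_{|D|>\mu}V\|_0+2\|\mathbf 1_{|D|<R}V\|_0 .\tag{4.3}
$$

Let $V\in\mathcal N(T)$. Letting $\mu\to\infty$ gives $\|V\|_0\le2\|\mathbf 1_{|D|<R}V\|_0$. The projector $\mathbf 1_{|D|<R}$ has finite rank, so $\dim\mathcal N(T)<\infty$. Moreover, (4.1) shows that $e^{|D|/2}V\in\mathcal K_0$. Thus $t\mapsto\mathcal Ov(t)$ is real analytic on $\mathbb R$, and it vanishes identically. Hence $\mathcal N(T)=E$.

Suppose that (2.1) fails. Then there are $V_k\in E^\perp$ and $\mu_k\ge1$ with $\|V_k\|_0=1$ and

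$$
e^{C_1\mu_k}\|\mathcal Ov_k\|_{L^2(]0,T[\times\omega)}+\|\mathbf 1_{|D|>\mu_k}V_k\|_0\to0 .
$$

Every weak limit point of $(V_k)$ lies in $\mathcal N(T)\cap E^\perp=\{0\}$. Therefore $\mathbf 1_{|D|<R}V_k\to0$ in norm, contradicting (4.3). Theorem 2.1 is proved. ∎

## 5. Unique continuation of eigenfunctions

### 5.1. An analytic counterexample: proof of Theorem 2.6(1)

Identify $\overline{B(0,1)}$ with the closed hemisphere of $\mathbb S^d$ by stereographic projection. The round metric corresponds to $K_1=\frac14(1+|x|^2)^2\,\mathrm{Id}$. Put

$$
r=\frac{d+1}{d},\qquad q=\frac{d^2-d-1}{d^2}>0 .
$$

Let $\psi$ solve $(-\Delta_{\mathbb S^d}+q)\psi=0$ in the hemisphere, with $\psi=1$ on the equator. It is positive, radial, and analytic up to the boundary. Let $\kappa$ be $\psi^2$ times the round volume density, and take $\kappa_i=\kappa$ for all $i$. Then

$$
-\Delta_{K_1}=\psi^{-1}(-\Delta_{\mathbb S^d}+q)\psi .
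$$

Let $\Delta_\theta=\sum_{\alpha<\beta}(x_\alpha\partial_\beta-x_\beta\partial_\alpha)^2$ be the Laplacian of $\mathbb S^{d-1}$. Since $\kappa$ is radial,

$$
\Delta_\theta=\kappa^{-1}\operatorname{div}(\kappa\Theta\nabla\cdot),\qquad \Theta=|x|^2\mathrm{Id}-x\otimes x\ge0 .
$$

Define $K_i=\frac1iK_1+(1-\frac1i)r^2\Theta$, so that

$$
\Delta_{K_i}=\tfrac1i\Delta_{K_1}+(1-\tfrac1i)r^2\Delta_\theta .\tag{5.1}
$$

For $|x|<1/3$ we have $r^2\Theta\le\frac94|x|^2\mathrm{Id}<K_1$, which gives (1.2). Clearly $K_i-K_1/i=O(|x|^2)$.

Let $j\ge1$ be odd, and put $m=dj+1$ and $\ell=m+j$. Let $\varphi$ be the angle from the pole, and let $y_m$ be any spherical harmonic of degree $m$ on $\mathbb S^{d-1}$. With $C_j^{\,\alpha}$ the Gegenbauer polynomial, the function

$$
Y=(\sin\varphi)^m\,C_j^{\,m+(d-1)/2}(\cos\varphi)\,y_m(\theta)
$$

is a spherical harmonic of degree $\ell$ on $\mathbb S^d$. It vanishes on the equator because $j$ is odd. Direct computation gives

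$$
m(m+d-2)=d^2j(j+1)+d-1,\qquad \ell(\ell+d-1)=(d+1)^2j(j+1)+d .
$$

Since $r^2(d-1)=d+q$, it follows that

$$
\lambda_j^2:=\ell(\ell+d-1)+q=r^2m(m+d-2).
$$

Thus $\phi=Y/\psi$ satisfies $-\Delta_{K_1}\phi=-r^2\Delta_\theta\phi=\lambda_j^2\phi$. By (5.1), it is a Dirichlet eigenfunction of every $-\Delta_{K_i}$, with the same eigenvalue. Hence $(b_2\phi,-b_1\phi,0,\dots,0)\in E_{\lambda_j}$.

The harmonics $y_m$ span a space of dimension at least $cm^{d-2}$, and $\lambda_j\le Cj$. Summing over odd $j\le\Lambda/C$ gives $\nu(\Lambda)\ge c\Lambda^{d-1}$ for large $\Lambda$. ∎

### 5.2. Constant coefficients in $\omega$: proof of Theorem 2.6(2)

**Lemma 5.1.** *Let $\gamma>0$. There is $q\in C^\infty([0,4])$ with $q\ge-\gamma^2$, $q=-\gamma^2$ on $[\frac12,1]$ and $q'(0)q'(4)\ne0$, such that*

$$
\phi''+k^2q\phi=0,\qquad\phi(0)=\phi(4)=0
$$

*has a nonzero solution for infinitely many positive integers $k$.*

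*Proof.* Start from a function $q_0$ with the three listed properties and with $q_0=1$ on $[2,3]$. Choose disjoint compact intervals $I_1,I_2,\dots$ of positive length in $]2,3[$. For a given $q$, let $\phi_k$ solve the equation with $\phi_k(0)=0$ and $\phi_k'(0)=1$. Put $F_k(q)=\phi_k(4)$ and $S(q)=\int_2^3\sqrt q$.

We construct functions $q_j$ and integers $k_1<k_2<\cdots$ such that

$$
\operatorname{supp}(q_j-q_{j-1})\subset I_j,\qquad\|q_j-q_{j-1}\|_{C^j}\le2^{-j-1},\qquad F_{k_l}(q_j)=0\quad(l\le j).
$$

Suppose that $q_{j-1}$ is known. For $h\in C_c^\infty(I_j)$ and $l<j$, the differentials at $q_{j-1}$ are

$$
dS(h)=\frac12\int h,\qquad dF_{k_l}(h)=\frac{k_l^2}{\phi_{k_l}'(4)}\int h\,\phi_{k_l}^2 .
$$

On $I_j$ we have $q_{j-1}=1$, so $\phi_{k_l}^2$ is a nonzero multiple of $1-\cos(2k_lx+\theta_l)$ there. These $j$ linear forms are therefore independent.

Apply the inverse function theorem on a suitable $j$-dimensional subspace of $C_c^\infty(I_j)$. It gives a smooth curve $q^t$, $|t|\le t_0$, with $q^0=q_{j-1}$ and

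$$
S(q^t)=S(q^0)+t,\qquad F_{k_l}(q^t)=0\quad(l<j).
$$

Decrease $t_0$ so that $\|q^t-q^0\|_{C^j}\le2^{-j-1}$.

On $[2,3]$, for the coefficient $q=q^t$, write $\phi_k=R\sin\vartheta$ and $\phi_k'=k\sqrt q\,R\cos\vartheta$. Then

$$
\vartheta'=k\sqrt q+\frac{q'}{4q}\sin2\vartheta .
$$

So $\vartheta(3)=\vartheta(2)+kS(q^0)+kt+O(1)$, uniformly in $k$ and $t$, and $\vartheta(2)$ does not depend on $t$. The condition $F_k(q^t)=0$ says that $\vartheta(3)$ is congruent modulo $\pi$ to a number independent of $t$. For every large $k$, the intermediate value theorem provides such a $t$. This defines $k_j$ and $q_j$.

The sequence $q_j$ converges in $C^\infty$, and its limit has the required properties. ∎

Choose an invertible matrix $J$ with $M_1=JJ^t$ and $M_2=J\operatorname{diag}(a_1,\dots,a_d)J^t$. All $a_l$ lie in $]0,1[$, and after reordering $a_1<a_2$. Put

$$
\gamma^2=\frac{1-a_2}{1-a_1},\qquad c^2=1-\gamma^2=a_2-a_1\gamma^2>0 .
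$$

With $q$ from Lemma 5.1, define

$$
\sigma_1=\frac{1+q}{c^2},\qquad\sigma_2=\frac{a_2+a_1q}{c^2}.
$$

Both functions are at least $1$, and both equal $1$ on $[\frac12,1]$. On $[0,4]_x\times(\mathbb R/2\pi\mathbb Z)^{d-1}_y$, take

$$
K_1=\operatorname{diag}\Big(\frac1{\sigma_1},\frac1{\sigma_1},1,\dots,1\Big),\qquad K_2=\operatorname{diag}\Big(\frac{a_1}{\sigma_2},\frac{a_2}{\sigma_2},a_3,\dots,a_d\Big).
$$

The Riemannian densities are $\kappa_i=\bar\kappa_i\sigma_i$, with constants $\bar\kappa_i$.

Let $\phi$ and $k$ be as in Lemma 5.1, and put $u=\phi(x)\cos(ky_1)$. Then

$$
-\Delta_{K_1}u=\sigma_1^{-1}(q+1)k^2u=c^2k^2u,\qquad-\Delta_{K_2}u=\sigma_2^{-1}(a_1q+a_2)k^2u=c^2k^2u .
$$

So $(b_2\bar\kappa_2u,-b_1\bar\kappa_1u)$ is invisible from the slab $\frac12<x<1$, for infinitely many $k$.

It remains to move this example into $\mathbb R^d$. The torus embeds there as a hypersurface, so a tubular neighbourhood gives a diffeomorphism of our manifold onto some $\overline\Omega$. Modify it to be affine near one point of the slab. Then compose it with a linear map so that its differential there is $J$. Let $\omega$ be a small ball around the image of that point. Then $K_i=M_i$ in $\omega$. Invisibility is preserved, because both densities are multiplied by the same Jacobian.

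If $d=2$, the geodesic curvatures of the boundary circles are nonzero multiples of $q'(0)$ and $q'(4)$. ∎

### 5.3. Conformality at one point: proof of Theorem 2.4

Write $B_r=B(x_0,r)$. We use the doubling inequality of Donnelly and Fefferman [6] in the following form. There are $r_1>0$ and $C$ such that every Dirichlet eigenfunction $\phi$ of $-\Delta_{K_i}$, with eigenvalue $\lambda^2\ge1$, satisfies

$$
\|\phi\|_{L^2(B_{2r})}\le e^{C\lambda}\|\phi\|_{L^2(B_r)},\qquad0<r\le r_1 .\tag{5.2}
$$

Here is the usual derivation, which allows general densities. We may assume that $\phi$ is real. The function $u(x,s)=\phi(x)e^{\lambda s}$ solves $\operatorname{div}(\kappa_iK_i\nabla u)+\partial_s(\kappa_i\partial_su)=0$. Let $\mathcal B_r$ denote balls centred at $(x_0,0)$, and fix a small $R$. The frequency theorem of Garofalo and Lin [10] gives $\theta\in\,]0,1/4[$ and $C$, independent of $u$, such that

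$$
\frac{\|u\|_{L^2(\mathcal B_{4r})}}{\|u\|_{L^2(\mathcal B_r)}}\le C\left(\frac{\|u\|_{L^2(\mathcal B_R)}}{\|u\|_{L^2(\mathcal B_{\theta R})}}\right)^C,\qquad r\le\theta R .
$$

The right side is at most $e^{C\lambda}$. This follows from (3.3), applied to $\phi\cos\lambda t$, and Caccioppoli's inequality. Integrating out $s$ gives (5.2).

Now let $\phi\in E_\lambda\setminus\{0\}$ with $\lambda\ge1$, and put $w=(b_i\kappa_i\phi_i)_i$. Consider the solution $e^{i\lambda t}\phi$ of (1.3). By (3.1), $Lw=0$ in $\omega$. By (1.2), the numbers $c_i(x_0)$ are positive and distinct. So Lemma 3.2 applies near $x_0$ with $\rho_i=1/c_i$ and $G=O(|x-x_0|^3)$. It gives

$$
w=\sum_{j=1}^{n-1}(-\lambda^2)^{-j}B_jw ,\tag{5.3}
$$

where $B_j$ denotes the operators of that lemma.

Let $r$ be small and $\delta=r/\lceil\lambda\rceil$. The vector $w$ also satisfies (5.2), and it does not vanish on $B_r$. Divide $[r,2r]$ into $\lceil\lambda\rceil$ equal steps. For one of them,

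$$
\|w\|_{L^2(B_{\varrho+\delta})}\le C\|w\|_{L^2(B_\varrho)},
$$

with $C$ independent of $r$ and $\lambda$. Lemma 3.1(a) then gives $\|w\|_{H^s(B_\varrho)}\le C(\lambda/r)^s\|w\|_{L^2(B_\varrho)}$ for $s\le p$.

On $B_\varrho$, the coefficients of order $2j$ of the $j$-th operator in (5.3) are $O(r^{3j})$. Taking norms in (5.3) and dividing by $\|w\|_{L^2(B_\varrho)}$, we obtain

$$
1\le C\sum_{j=1}^{n-1}\lambda^{-2j}\Big(r^{3j}(\lambda/r)^{2j}+(\lambda/r)^{2j-1}\Big)\le C'\big(r+\lambda^{-1}r^{-p}\big).
$$

Fix $r$ with $C'r\le1/2$. Then $\lambda\le2C'r^{-p}$, so $E$ is finite dimensional. ∎

### 5.4. Counting invisible solutions: proof of Theorem 2.5(1)

Fix concentric balls $B_r=B(x_0,r)$ and a radius $R$ with $B_{2R}\subset\omega_0\Subset\omega$ and $2R\le\delta_0$. Fix $T_1>T_0(B_{R/2})$. Consider the closed subspace

$$
\mathcal X=\{V\in\mathcal K_0:\ \mathcal Ov=0\text{ in }]-T_1,T_1[\times\omega\}.
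$$

**Proposition 5.2.** *Let $d\ge2$ and $\Lambda\ge1$. If $\|V\|_1\le\Lambda\|V\|_0$ on a subspace $W\subset\mathcal X\cap\mathcal K_1$, then $\dim W\le C\Lambda^{d-1}$, with $C$ independent of $W$ and $\Lambda$.*

Theorem 2.5(1) follows by taking $W=\bigoplus_{\lambda\le\Lambda}E_\lambda\times\{0\}$.

*Proof.* We may assume that $m=\dim W$ is finite and positive.

*Step 1: reduction to one time.* Let $V\in W$ with $\|V\|_0=1$, and put $Y(t)=(w(t),\partial_tw(t))$. Then $\|Y(t)\|_{L^2(\Omega)}\le C\Lambda$.

For $|t|<T_1$, every $\partial_t^kw(t)$ is annihilated by $L$ in $\omega$, by (3.1). Also $\partial_t^{k+2}w_i=P_i\partial_t^kw_i$. Let $l=\lfloor k/2\rfloor$, and apply Lemma 3.1(a) $l+1$ times with $\delta=R/(2l+2)$. This gives

$$
\|\partial_t^kw(t)\|_{H^1(B_{R/2})}\le C^{k+1}k!\,\|Y(t)\|_{L^2(B_R)} .
$$

Let $I=[-T_1/2,T_1/2]$. It follows that $t\mapsto w(t)\in H^1(B_{R/2})$ extends holomorphically to a fixed complex neighbourhood of $I$, where it is bounded by $C\Lambda$. On a fixed disc around $0$, it is bounded by $C\|Y(0)\|_{L^2(B_R)}$. The three circles theorem, along a finite chain of discs, gives a fixed $\theta>0$ with

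$$
\sup_{t\in I}\|w(t)\|_{H^1(B_{R/2})}\le C\Lambda\|Y(0)\|_{L^2(B_R)}^\theta .
$$

Now (3.3) with $\mu=2C_0\Lambda$ yields $\|Y(0)\|_{L^2(B_R)}\ge e^{-C\Lambda}$.

Thus $V\mapsto Y(0)$ maps $W$ onto an $m$-dimensional space $\mathcal Y$ of $\mathbb C^{2n}$-valued solutions of $(L\oplus L)Y=0$. On this space,

$$
\|Y\|^2_{L^2(B_{2R})}\le e^{C_2\Lambda}\|Y\|^2_{L^2(B_R)} .\tag{5.4}
$$

*Step 2: the trace argument of [15].* Let $M=\lceil\Lambda\rceil$ and $r_j=R(1+j/M)$ for $0\le j\le M$. Let $g_j$ be the Gram determinant in $L^2(B_{r_j})$ of a fixed basis of $\mathcal Y$. By (5.4), $g_M\le e^{C_2\Lambda m}g_0$. So $g_j/g_{j+1}\ge e^{-C_2m}$ for some $j$.

Take a basis $Y_1,\dots,Y_m$ of $\mathcal Y$ that is orthonormal in $L^2(B_{r_{j+1}})$. By the inequality between the arithmetic and geometric means,

$$
\sum_l\|Y_l\|^2_{L^2(B_{r_j})}\ge me^{-C_2}.
$$

On the other hand, Lemma 3.1(b), applied to each of the $2n$ evaluation functionals at $x$, gives

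$$
\sum_l|Y_l(x)|^2\le C(r_{j+1}-|x-x_0|)^{-d}.
$$

Since $d\ge2$, the integral of the right side over $B_{r_j}$ is at most $C(R/M)^{1-d}$. Hence $m\le C\Lambda^{d-1}$. ∎

### 5.5. The planar case: proof of Theorem 2.5(2)

Let $d=2$ and $|\zeta-3i/2|<1/2$. For $V\in\mathcal K_1$ we have

$$
\|(D-\zeta)V\|_0\ge\|V\|_0,\qquad\|V\|_1\le3\|(D-\zeta)V\|_0 .
$$

Let $W\subset\mathcal X\cap\mathcal K_1$ be finite dimensional. Let $\sigma_1\le\sigma_2\le\cdots$ be the singular values of $D-\zeta:W\to\mathcal K_0$, with the norm $\|\cdot\|_0$ on both sides. Apply Proposition 5.2 to the span of the first $j$ singular vectors, with $\Lambda=3\sigma_j$. This gives

$$
\sigma_j\ge cj,\tag{5.5}
$$

with $c>0$ independent of $W$ and $\zeta$.

Fix $S>e/c$. We show that $\mathcal N(2T_1+2S)\subset E$. The space $E$ is invariant under the group. After a time translation, it is therefore enough to consider $V$ such that $e^{isD}V\in\mathcal X$ for $|s|\le S$.

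For an integer $m\ge1$, put

$$
V_k=(D-\zeta)^ks_{S/m}(D)^mV,\qquad0\le k\le m .
$$

By (3.4), all $V_k$ belong to $\mathcal X$. Also $V_k\in\mathcal K_1$ for $k<m$, and $\|V_m\|_0\le(m/S+2)^m\|V\|_0$. Let $\delta_m$ be the distance from $V_0$ to $\operatorname{span}(V_1,\dots,V_m)$. We claim that

$$
\delta_m\le\frac{\|V_m\|_0}{c^m\,m!}.\tag{5.6}
$$

Suppose first that $V_0,\dots,V_m$ are dependent. Since $D-\zeta$ is injective, we can cancel powers of it in a linear relation until $V_0$ appears. Then $\delta_m=0$.

Otherwise, compare the volumes of the parallelepipeds spanned by these vectors:

$$
\delta_m\operatorname{vol}(V_1,\dots,V_m)=\operatorname{vol}(V_0,\dots,V_m)\le\|V_m\|_0\operatorname{vol}(V_0,\dots,V_{m-1}).
$$

By (5.5) with $W=\operatorname{span}(V_0,\dots,V_{m-1})$,

$$
\operatorname{vol}(V_1,\dots,V_m)\ge c^m\,m!\,\operatorname{vol}(V_0,\dots,V_{m-1}).
$$

This proves (5.6).

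Since $m!\ge(m/e)^m$ and $S>e/c$, we get $\delta_m\to0$. Applying the contraction $(D-\zeta)^{-1}$ shows that

$$
\operatorname{dist}\big((D-\zeta)^{-1}V_0,\mathcal X\big)\le\delta_m .
$$

The functions $s_{S/m}^m$ tend to $1$ pointwise and boundedly, so $V_0\to V$ as $m\to\infty$. Hence $(D-\zeta)^{-1}V\in\mathcal X$ for every $\zeta$ in our disc.

The resolvent set of $D$ is connected, so the same holds on the whole resolvent set by analytic continuation. Taking residues, every spectral component of $V$ lies in $\mathcal X$. An eigenvector of $D$ that lies in $\mathcal X$ belongs to $E$. Therefore $V\in E$. ∎

## 6. Heat systems

We prove Corollary 2.3. The passage from waves to heat follows [9, 12], and the final iteration follows [14, 16].

Let $F=\bigoplus_\lambda E_\lambda$. It is finite dimensional by Theorem 2.1, and $E=F\times F$. For $\phi\in E_\lambda$ and any control,

$$
\langle u(t),\phi\rangle_X=e^{-\lambda^2t}\langle u^0,\phi\rangle_X .
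$$

So $u^0\perp F$ is necessary, and the control system restricts to $F^\perp$. By duality, it remains to prove that $y(t)=e^{-tA}y^0$ satisfies

$$
\|y(T)\|_X\le e^{C/T}\int_0^T\|\mathcal Oy(t)\|_{L^2(\omega)}\,dt,\qquad y^0\in F^\perp,\quad0<T\le1 .\tag{6.1}
$$

Fix $S>T_0(\omega)/2$, and let $\chi(t)=\exp(-4S^2/t-4S^2/(T-t))$. By [9, Proposition 3.1], there is a kernel $k$ on $[0,T]\times[-S,S]$ with $|k|\le S$ and

$$
\partial_tk+\partial_s^2k=0,\qquad k|_{t=0}=k|_{t=T}=k|_{s=0}=0,\qquad\partial_sk|_{s=0}=\chi .
$$

Suppose first that $y^0\in F^\perp$ has only frequencies at most $\mu$, where $\mu\ge1$. Then $v(s)=\int_0^Tk(t,s)y(t)\,dt$ solves (1.3), with data $V=(0,\int_0^T\chi y\,dt)\in E^\perp$. Expanding in eigenfunctions gives

$$
\|V\|_0\ge\mu^{-1}\Big(\int_0^T\chi\Big)\|y(T)\|_X\ge\mu^{-1}e^{-C/T}\|y(T)\|_X .
$$

Apply (2.1) on $]-S,S[$, where its last term vanishes. We obtain

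$$
\|y(T)\|_X\le e^{C\mu+C/T}\int_0^T\|\mathcal Oy\|_{L^2(\omega)}\,dt .
$$

For general $y^0\in F^\perp$, apply this on $[T/2,T]$ to the part of $y$ with frequencies at most $\mu$. The remaining part is bounded there by $e^{-\mu^2T/2}\|y^0\|_X$. With $\mu=\theta/T$ and $\theta\ge1$, we get

$$
\|y(T)\|_X\le e^{C_3\theta/T}\Big(\int_0^T\|\mathcal Oy\|_{L^2(\omega)}\,dt+e^{-\theta^2/(2T)}\|y^0\|_X\Big),
$$

for some $C_3\ge1$ independent of $\theta$ and $T$. Take $\theta=4C_3$ and $a=4C_3^2$. Then

$$
e^{-a/T}\|y(T)\|_X-e^{-2a/T}\|y(0)\|_X\le\int_0^T\|\mathcal Oy\|_{L^2(\omega)}\,dt .
$$

Apply this inequality on each interval $[2^{-j-1}T,2^{-j}T]$, $j\ge0$, and add. The left sides telescope to $e^{-2a/T}\|y(T)\|_X$, which proves (6.1). ∎

## References

[1] K. Agbo Bidi, T. Liard, P. Lissy, *A Silverman–Meadows-type criterion for the null controllability of time-dependent coupled heat equations with non-diagonalizable diffusion matrices*, arXiv:2611.12336.

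[2] F. Ammar Khodja, A. Benabdallah, C. Dupaix, M. González-Burgos, *A Kalman rank condition for the localized distributed controllability of a class of linear parabolic systems*, J. Evol. Equ. 9 (2009).

[3] C. Bardos, G. Lebeau, J. Rauch, *Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary*, SIAM J. Control Optim. 30 (1992).

[4] T. H. Colding, W. P. Minicozzi II, *Weyl type bounds for harmonic functions*, Invent. Math. 131 (1998).

[5] B. Dehman, J. Le Rousseau, M. Léautaud, *Controllability of two coupled wave equations on a compact manifold*, Arch. Ration. Mech. Anal. 211 (2014).

[6] H. Donnelly, C. Fefferman, *Nodal sets of eigenfunctions on Riemannian manifolds*, Invent. Math. 93 (1988).

[7] M. Duprez, G. Olive, *Compact perturbations of controlled systems*, Math. Control Relat. Fields 8 (2018).

[8] H. Dym, H. P. McKean, *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*, Academic Press, 1976.

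[9] S. Ervedoza, E. Zuazua, *Sharp observability estimates for heat equations*, Arch. Ration. Mech. Anal. 202 (2011).

[10] N. Garofalo, F.-H. Lin, *Monotonicity properties of variational integrals, $A_p$ weights and unique continuation*, Indiana Univ. Math. J. 35 (1986).

[11] C. Laurent, M. Léautaud, *Quantitative unique continuation for operators with partially analytic coefficients. Application to approximate control for waves*, J. Eur. Math. Soc. 21 (2019); arXiv:1506.04254.

[12] C. Laurent, M. Léautaud, *Tunneling estimates and approximate controllability for hypoelliptic equations*, Mem. Amer. Math. Soc. 276 (2022).

[13] M. Lazar, E. Zuazua, *Averaged control and observation of parameter-depending wave equations*, C. R. Math. Acad. Sci. Paris 352 (2014).

[14] G. Lebeau, L. Robbiano, *Contrôle exact de l'équation de la chaleur*, Comm. Partial Differential Equations 20 (1995).

[15] P. Li, *Harmonic sections of polynomial growth*, Math. Res. Lett. 4 (1997).

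[16] L. Miller, *A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups*, Discrete Contin. Dyn. Syst. Ser. B 14 (2010).

[17] J. Niu, *Simultaneous control of wave systems*, arXiv:2002.08060.

[18] G. Olive, *Compactness–uniqueness method for null controllability*, arXiv:2611.14790.

[19] D. Tataru, *Unique continuation for solutions to PDE's; between Hörmander's theorem and Holmgren's theorem*, Comm. Partial Differential Equations 20 (1995).

[20] L. Tebou, *Simultaneous observability and stabilization of some uncoupled wave equations*, C. R. Math. Acad. Sci. Paris 350 (2012).
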